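\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\def\me{\mathrm{e}}
\def\mi{\mathrm{i}}
\def\ms{\mathrm{s}}
\def\p{\partial}
\def\vth{v_\mathrm{th}}
\def\vre{v_\mathrm{re}}
\def\Ex#1{\langle#1\rangle}
\def\head#1{\bigskip\noindent\textit{#1}}

\begin{document}

\title{Limits of the differential master equation for integrate-and-fire neurons\\ driven by synchronous excitatory and inhibitory conductances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The master equation of an integrate-and-fire population receiving exponentially distributed conductance pulses is known to reduce to three differential equations when excitation and inhibition arrive separately. The reach of this reduction is examined for instantaneous Poissonian pulses that may carry both conductances. The reductions considered are exact, linear and valid at all voltages between the two reversal potentials. It is proved that if the two conductances of a synchronous pulse are statistically independent then no finite number of equations suffices, whatever their distributions. For exponential conductances, however, moving a second-order amount of each synchronous pulse from excitation to inhibition restores a reduction to three equations. Finally, all joint distributions that reduce to three equations are identified, assuming that the excitatory share of a pulse can come arbitrarily close to both zero and one. They are the positive members of three six-parameter families of hypergeometric type.
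\end{abstract}

\maketitle

\section{Introduction}

A synaptic pulse of finite size carries the voltage of a neuron across a finite interval. The probability flux at one voltage therefore depends on the density at others, and a population of neurons obeys an integro-differential master equation \cite{Nykamp2000}. Much of what is known exactly about such populations comes from cases in which the integrals can be traded for a few differential equations.

The usual route is an exponential distribution of amplitudes. This device has a long history in disordered systems \cite{Nieuwenhuizen1983,Comtet2010}, and for current-based synapses it has provided firing rates, rate responses and interval statistics \cite{Richardson2010,Droste2017,Olmi2017}. Richardson \cite{Richardson2024} showed that it survives the inclusion of reversal potentials. Exponential conductances lead to one continuity equation and two flux equations, for linear and non-linear neurons alike. In that model each pulse is purely excitatory or purely inhibitory.

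In cortex, the two conductances received by a cell are strongly correlated in time \cite{Wehr2003,Okun2008}. Becker and colleagues modelled this synchrony with pulses that carry both conductances, and obtained exact voltage moments for neurons without a threshold \cite{Becker2024,Becker2025}. Simulations of correlated balanced networks indicate that the multiplicative character of such input cannot be replaced by an effective time constant \cite{Zhu2026}. A differential master equation for synchronous input would bring threshold and reset into this picture. Which joint distributions allow one does not appear to have been determined.

Here, a lower bound, a construction and a classification are provided. The pulses are defined in Section II, and in Section III the number of equations is bounded below by a rank. In Section IV this rank is proved to be infinite whenever the two conductances of a synchronous pulse are independent. In Section V a synchronous model with three equations is constructed, and all three-equation models are then found under a condition on the support of the distribution. The link between differential systems and kernels of low off-diagonal rank is standard \cite{Gohberg1984}. Without synchrony the kernel is of Hankel type in logarithmic coordinates and its rank is given by Kronecker's theorem \cite{Peller2003}. With synchrony that structure is lost, because excitatory and inhibitory pulses do not commute. What remains is that pulses preserve the degree of polynomials, and this is exploited in the spirit of Bochner's classification \cite{Bochner1929}.

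\section{Dynamics of a neuron}

The voltage is shifted and scaled so that the inhibitory reversal potential lies at $0$ and the excitatory one at $1$. Between pulses it obeys $dv/dt=f(v)$, and on passing a threshold $\vth$ it is reset to $\vre$. Neither theorem below depends on $f$, $\vth$ or $\vre$.

\subsection*{Pulses with two conductances}

A pulse is a pair $(h_\me,h_\mi)\neq(0,0)$ of non-negative, time-integrated conductances per unit capacitance. It is called \emph{isolated} if one of them is zero and \emph{synchronous} otherwise. The two conductances share the same brief time course, so the pulse takes a voltage $w$ to \cite{Becker2024}
\begin{equation}
g(w)=Aw+B,\qquad A=e^{-h},\quad B=z(1-A),\quad h=h_\me+h_\mi,\quad z=h_\me/h. \label{map}
\end{equation}
The excitatory share $z$ is the reversal potential of the pulse. The maps (\ref{map}) are exactly the increasing affine contractions of $[0,1]$ into itself. Any finite succession of them is therefore again a single pulse.

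Pulses arrive as a Poisson process with a rate measure $\mu$ on the pairs $(h_\me,h_\mi)$. The total rate $R$ is finite and positive, and $\Ex{\cdot}$ denotes integration against $\mu$. It is convenient to work with
\begin{equation}
Ku(w)=\Ex{u(g(w))}\qquad\text{and}\qquad m_j(\theta)=\Ex{A^\theta B^j}.
\end{equation}
On monomials
\begin{equation}
Kw^n=\sum_{j=0}^n\binom nj m_j(n-j)\,w^{n-j}, \label{mono}
\end{equation}
so the action of $K$ on polynomials fixes all moments of $(A,B)$ and hence $\mu$. With $\p=d/dw$, let
\begin{equation}
X_\me=(1-w)\p,\qquad X_\mi=-w\p,\qquad \xi=w(1-w).
\end{equation}
Isolated excitatory pulses of unit rate and density $\beta e^{-\beta h}$ have $K=\beta(\beta-X_\me)^{-1}$, and similarly for inhibition. The reflection $w\to1-w$ exchanges excitation with inhibition and is used freely below.

\section{Population dynamics}

The density $P(v,t)$ and firing rate $r(t)$ of a population satisfy
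\begin{equation}
\frac{\p P}{\p t}+\frac{\p}{\p v}(fP+J_\ms)=r\left[\delta(v-\vre)-\delta(v-\vth)\right],\qquad J_\ms(v)=\int_0^1T(v,w)P(w)\,dw. \label{master}
\end{equation}
The kernel of the synaptic flux is the signed rate at which pulses carry a neuron from $w$ across $v$:
\begin{equation}
T(v,w)=\mu\{g(w)>v\}\ \text{ for }w<v,\qquad T(v,w)=-\mu\{g(w)\le v\}\ \text{ for }v<w.
\end{equation}
Writing $u(g(w))-u(w)$ as an integral of $u'$ shows that, for smooth $u$ and $0<w<1$,
\begin{equation}
Ku(w)-Ru(w)=\int_0^1T(v,w)u'(v)\,dv. \label{KT}
\end{equation}

\subsection*{Counting differential equations}

The master equation is said to \emph{reduce to $1+n$ equations} if the flux can be computed from a linear system
\begin{equation}
\frac{dY}{dv}=M(v)Y+\mathbf p(v)P,\qquad J_\ms=\mathbf q(v)\cdot Y,\qquad Y\in\mathbb R^n. \label{reduction}
\end{equation}
The coefficients are arbitrary functions, continuous except at finitely many voltages. There are finitely many homogeneous linear side conditions, each referring to a single voltage, such as a boundary value or regularity at a singular point. For every smooth $P$ of compact support in $(0,1)$, the system must have a unique solution and return the flux in Eq.~(\ref{master}). As in reference \cite{Richardson2024}, where $n=2$, the same system thus serves for every $f$ and every threshold.

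Now cut the voltage range at a point $x$. Let $n_\me(x)$ be the rank of $T$ on $0<w<x<v<1$ and $n_\mi(x)$ its rank on $0<v<x<w<1$. Rank means the largest size of a non-vanishing minor. It agrees with the rank of the integral operator because $T$ is continuous from one side in each variable. Define
\begin{equation}
N=\sup_{0<x<1}\left[n_\me(x)+n_\mi(x)\right].
\end{equation}

Any reduction has $n\ge N$. To see this, note that a non-vanishing minor remains available when the cut is moved slightly, so $x$ may be taken away from the exceptional voltages of the system. Let $\mathcal V_-$ be the space of values $Y(x)$ of solutions on $(0,x]$ that have $P=0$ and obey the side conditions there. Define $\mathcal V_+$ likewise on $[x,1)$. Two such solutions that agree at $x$ join into a global one, which must vanish. Hence $\mathcal V_-\cap\mathcal V_+=\{0\}$, and each element of $\mathcal V_\pm$ determines its solution. If $P$ is supported below $x$, then $Y(x)$ lies in $\mathcal V_+$ and fixes the flux above $x$, so that $n_\me(x)\le\dim\mathcal V_+$. Similarly $n_\mi(x)\le\dim\mathcal V_-$, and the bound follows.

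\subsection*{A consequence of finite rank}

It is shown in Appendix A that finite rank makes $K$ a quotient of two differential operators with polynomial coefficients. This has the following consequence.

\head{Lemma 1.} If $N$ is finite, then every $m_j(\theta)$ is a rational function whose poles have order at most $N+1$.

\section{Independent conductances}

The simplest model of synchrony draws the two conductances separately and delivers them together. For current-based synapses with exponential amplitudes this costs nothing, because a difference of two exponential variables has exponential tails. With reversal potentials the outcome is different.

\head{Theorem 1.} Suppose that synchronous pulses occur at a non-zero rate and that, among these pulses, $h_\me$ and $h_\mi$ are independent. Then $N=\infty$, so there is no reduction of the form (\ref{reduction}). The distributions of the two conductances are arbitrary, as are the rates and distributions of any isolated pulses.

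\bigskip
For the proof, assume that $N$ is finite and scale time so that synchronous pulses have unit rate. It is first shown that their two conductance distributions $H_\me$ and $H_\mi$ are combinations of gamma densities with a common decay constant. That case is then excluded directly.

\subsection*{Form of the two distributions}

Since $B=z(1-A)$,
\begin{equation}
m_j(\theta)=\sum_{l=0}^j(-1)^l\binom jl\Ex{z^jA^{\theta+l}}.
\end{equation}
Solving for the term $l=0$ and using Lemma 1 continues $\Ex{z^jA^\theta}$, one unit at a time, to a meromorphic function on the plane with poles of order at most $N+1$. The same is then true of
\begin{equation}
Z_{jk}(\theta)=\Ex{z^{j+1}(1-z)^{k+1}A^\theta},\qquad j,k\ge0,
\end{equation}
to which isolated pulses do not contribute. Let $\psi_\me(\theta)=\int he^{-\theta h}H_\me(dh)$ and define $\psi_\mi$ likewise. Each derivative of $Z_{jk}$ brings down a factor $-h$, so independence gives
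\begin{equation}
\psi_\me^{(j)}\psi_\mi^{(k)}=Z_{jk}^{(j+k+2)}. \label{product}
\end{equation}

The second difference of $Z_{00}$ is $m_1(\theta)-m_1(\theta+1)-m_2(\theta)$. This is rational, positive for $\theta>0$ and tends to zero at infinity, so it has a pole. Therefore $Z_{00}$ has a pole at some $\theta=-\lambda$, and $\mathrm{Re}\,\lambda>0$ because $Z_{00}$ is bounded in the right half-plane.

By Eq.~(\ref{product}), the ratio $\psi_\me^{(j)}/\psi_\me=Z_{j0}^{(j+2)}/Z_{00}''$ is meromorphic, and the order of its pole at $-\lambda$ is at most $j$ plus a constant. If $\psi_\me'/\psi_\me$ had a pole of order $l\ge2$ there, this order would be $jl$. The pole is therefore at most simple, and likewise for inhibition. With $y=\theta+\lambda$, continuation to a neighbourhood of $y=0$ gives
\begin{equation}
\psi_\me=y^{-p}U(y),\qquad\psi_\mi=y^{-q}V(y),
\end{equation}
where $U=\sum U_ly^l$ and $V=\sum V_ly^l$ are analytic with $U_0V_0\neq0$. The sum $p+q$ is the order of the pole of $Z_{00}''$ and so is a positive integer. Without loss of generality $\mathrm{Re}\,p>0$.

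The $(j+2)$th derivative of a meromorphic function contains none of the powers $y^{-1},\dots,y^{-j-2}$. Fix an integer $n\ge p+q$. For all large $j$ the coefficient of $y^{n-p-q-j}$ in $\psi_\me^{(j)}\psi_\mi$ must then vanish:
\begin{equation}
\sum_{l=0}^nU_lV_{n-l}\,(p-l)_j=0,
\end{equation}
where $(p)_j=p(p+1)\cdots(p+j-1)$. For $l\ge1$ the ratio $(p-l)_j/(p)_j$ tends to zero as $j\to\infty$, which leaves $V_n=0$. Thus $V$ is a polynomial and the formula for $\psi_\mi$ holds globally. Because $\psi_\mi$ decays along the positive axis, $\mathrm{Re}\,q>\deg V\ge0$. The same argument now makes $U$ a polynomial with $\mathrm{Re}\,p>\deg U$.

The rational function $\psi_\me'/\psi_\me$ is real on the positive axis, and $-\lambda$ is its only pole whose residue has a negative real part. Hence $\lambda$, $p$ and $q$ are real. Inverting the Laplace transforms shows that $H_\me$ and $H_\mi$ have densities $h^{k-1}e^{-\lambda h}$ and $h^{k'-1}e^{-\lambda h}$, each multiplied by a polynomial with non-zero constant term. Here $k=p-\deg U-1$ and $k'=q-\deg V-1$. Both are positive by integrability, and their sum is an integer. In particular
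\begin{equation}
\int_0^xH_\me(h)\,dh\sim Cx^k\ \text{ as }x\to0,\qquad h^kH_\mi(h)=e^{-\lambda h}\Pi(h), \label{gamma}
\end{equation}
with $C>0$ and $\Pi$ a non-zero polynomial.

\subsection*{Voltages near the inhibitory reversal potential}

Fix $0<v<1<w$ and consider $-T(\epsilon v,\epsilon w)$ as $\epsilon\to0$. A bound on rank passes to pointwise limits, since minors do. The limit is $\mu\{z=0,\,A\le v/w\}$. This is the contribution of the isolated inhibitory pulses, which does not depend on $\epsilon$ and so has rank at most $N$. The remainder comes from synchronous pulses and has rank at most $2N$. It equals the probability that
\begin{equation}
h_\me\le\epsilon\,(v-we^{-h})\frac{h}{1-e^{-h}},\qquad h=h_\me+h_\mi.
\end{equation}
For $\epsilon\le1/2$ this event implies $h_\me\le2\epsilon(1+h_\mi)$. Condition on $h_\mi$, divide by $C\epsilon^k$ and use Eq.~(\ref{gamma}). Dominated convergence gives the limiting kernel
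\begin{equation}
\int_{\log(w/v)}^\infty\left(\frac{v-we^{-h}}{1-e^{-h}}\right)^ke^{-\lambda h}\Pi(h)\,dh
=v^k\sum_{l=0}^\infty\left(\frac vw\right)^{\lambda+l}\Pi_l\left(\log\frac wv\right), \label{limit}
\end{equation}
where the series comes from expanding $(1-e^{-h})^{-k}$ and
\begin{equation}
\Pi_l(y)=\frac{(k)_l}{l!}\int_0^\infty(1-e^{-t})^ke^{-(\lambda+l)t}\,\Pi(y+t)\,dt.
\end{equation}
Every $\Pi_l$ has the same degree as $\Pi$. Suppose that a combination of the kernels (\ref{limit}) at distinct points $w_j$, with weights $\eta_j$, vanishes for all $v$. Expanding at $v=0$ and taking the highest power of $\log v$ at each order gives $\sum_j\eta_jw_j^{-\lambda-l}=0$ for every $l$. This Vandermonde system forces all $\eta_j=0$. The limiting kernel therefore has infinite rank, which contradicts the bound $2N$ and proves Theorem 1.

\section{Models with three equations}

\subsection*{Paired exponential pulses}

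Let isolated pulses arrive at rates $R_\me$ and $R_\mi$, with exponential conductances of means $1/\beta_\me$ and $1/\beta_\mi$. At a further rate $R_\ms$, draw $k_\me$ and $k_\mi$ independently from the same two distributions. Delivering $(k_\me,k_\mi)$ would fall under Theorem 1. Deliver instead the pulse whose map is excitation by $k_\me$ followed by inhibition by $k_\mi$. By Eq.~(\ref{map}) it has
\begin{equation}
h=k_\me+k_\mi,\qquad z=\frac{e^{k_\me}-1}{e^h-1},\qquad 0\le k_\me-h_\me=h_\mi-k_\mi\le\frac{h^2}{8}.
\end{equation}
The bounds are those of Jensen and Hoeffding \cite{Hoeffding1963}, namely $zh\le\log(1-z+ze^h)\le zh+h^2/8$. For a pulse with $h=0.1$, at most $1.25\%$ of the conductance is moved from excitation to inhibition.

The probability that such a pair lowers the voltage from $v$ is
\begin{equation}
\phi(v)=\int_v^1\frac{\beta_\me(1-x)^{\beta_\me-1}}{(1-v)^{\beta_\me}}\left(\frac vx\right)^{\beta_\mi}dx.
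\end{equation}
Upward and downward jumps from $v$ thus have rates $\rho_\me(v)=R_\me+R_\ms[1-\phi(v)]$ and $\rho_\mi(v)=R_\mi+R_\ms\phi(v)$. An exponential step that has passed a given voltage continues like a fresh step started there. Applying this at $v$ for upward jumps and at $w$ for downward jumps gives
\begin{equation}
T(v,w)=\rho_\me(v)\left(\frac{1-v}{1-w}\right)^{\beta_\me}\text{ for }w<v,\qquad T(v,w)=-\rho_\mi(w)\left(\frac vw\right)^{\beta_\mi}\text{ for }v<w.
\end{equation}
The flux is therefore $J_\ms=\rho_\me Y+J_\mi$, where
\begin{equation}
\frac{\p Y}{\p v}+\frac{\beta_\me Y}{1-v}=P,\qquad\frac{\p J_\mi}{\p v}-\frac{\beta_\mi J_\mi}{v}=\rho_\mi(v)P,\qquad Y(0)=J_\mi(1)=0. \label{paired}
\end{equation}
With the continuity equation this makes three equations, for any $R_\ms$ and also for time-dependent rates. The system of reference \cite{Richardson2024} is the case $R_\ms=0$.

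\subsection*{Classification}

From here on, it is assumed that both $0$ and $1$ belong to the support of $z$. This holds whenever isolated pulses of both kinds occur. More generally, unless $z$ is constant, it can be arranged by taking the extreme values of $z$ as the two reversal potentials. For real parameters, define
\begin{equation}
L=\xi\p^2+c_\mi X_\me+c_\me X_\mi-\kappa,\qquad F=\alpha_\mi X_\me+\alpha_\me X_\mi-\kappa R,\qquad X=\begin{pmatrix}X_\me&0\\0&X_\mi\end{pmatrix}.
\end{equation}
The operator $L$ is the hypergeometric operator.

\head{Theorem 2.} Suppose that $0$ and $1$ belong to the support of $z$. Then every reduction of the form (\ref{reduction}) has at least three equations in total. Three suffice if and only if $K$, acting on polynomials, has one of the following forms:
\begin{itemize}
\item[(I)] $LK=F$;
\item[(II)] $K=(\alpha_\me,\alpha_\mi)\,(\Lambda-X)^{-1}\,(1,1)^{\mathsf T}$, with $\alpha_\me,\alpha_\mi>0$ and $\Lambda$ a real $2\times2$ matrix whose diagonal entries and determinant are positive;
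\item[(III)] $KL=F$, with $c_\me,c_\mi>0$.
\end{itemize}

Each form has six parameters, and these fix $\mu$. This is immediate for (II). For (I) and (III), Eq.~(\ref{mono}) gives each $m_j$ recursively at all large integers, which determines it as a bounded analytic function on the right half-plane.

Each form also yields a positive rate measure for an open set of parameters. In (II) it is enough that the off-diagonal entries of $\Lambda$ be non-positive. Expanding in these entries gives a series of products of exponential pulses with non-negative weights, which converges because $\det\Lambda>0$. The pulse alternates between excitatory and inhibitory phases, as in multivariate phase-type distributions \cite{Kulkarni1989}. A diagonal $\Lambda$ gives the model of reference \cite{Richardson2024} and a triangular one gives paired pulses. For (I) and (III), use
\begin{equation}
-L=(c_\me-X_\me)(c_\mi-1-X_\mi)-\left[c_\me(c_\mi-1)-\kappa\right]
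\end{equation}
and its mirror image. Take $c_\me,c_\mi>1$ and $0<\kappa<c_\me c_\mi-\max(c_\me,c_\mi)$. Geometric series in the square bracket then show that $G=(-L)^{-1}$, $G(c_\me-X_\me)$, $(c_\mi-1-X_\mi)G$ and their mirror images arise from finite positive measures. So do $-GF$ and $-FG$, provided that $\alpha_\me,\alpha_\mi>0$ and $\kappa R>\alpha_\mi c_\me+\alpha_\me c_\mi$.

\subsection*{Counting the singular points}

The proof of Theorem 2 rests on the following description, which is derived in Appendix B. Below, $a=(a_\me,a_\mi)$ and $b=(b_\me,b_\mi)$.

\head{Lemma 2.} Under the assumption of Theorem 2, $n_\me(x)\ge1$ and $n_\mi(x)\ge1$ for every $x$. If $N=2$, then
\begin{equation}
T(v,w)=a_\me(w)b_\me(v)\ \text{ for }w<v,\qquad T(v,w)=-a_\mi(w)b_\mi(v)\ \text{ for }v<w. \label{factor}
\end{equation}
The four factors are positive on $(0,1)$ and continue analytically along every path in $\mathbb C\setminus\{0,1\}$. At $0$, the function $a_\me$ is analytic and non-zero, $b_\me$ has a finite positive limit and $b_\mi$ tends to zero. The mirror statements hold at $1$. Furthermore
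\begin{equation}
a\cdot b=R,\qquad a'\cdot b=\sigma=\frac{\alpha_\me}{1-w}-\frac{\alpha_\mi}{w},\qquad a''=s_1a'+s_0a. \label{structure}
\end{equation}
The functions $s_1=O(w^{-1})$ and $s_0=O(w^{-2})$ are real and rational, with the orders taken at infinity, and have at most simple poles at $0$ and $1$. The Wronskian is positive on $(0,1)$ and has the form
\begin{equation}
W_a=a_\me'a_\mi-a_\me a_\mi'=w^{-\nu_\mi-1}(1-w)^{-\nu_\me-1}\Pi_a(w), \label{Wa}
\end{equation}
where $\Pi_a$ is a real polynomial that does not vanish at $0$ or $1$.

\bigskip
The lemma gives $N\ge2$, so at least three equations are needed. If $N=2$, then $J_\ms=J_\me+J_\mi$ with
\begin{equation}
J_\me'-\frac{b_\me'}{b_\me}J_\me=a_\me b_\me P,\qquad J_\mi'-\frac{b_\mi'}{b_\mi}J_\mi=a_\mi b_\mi P,\qquad J_\me(0)=J_\mi(1)=0.
\end{equation}
Three equations therefore suffice exactly when $N=2$. That each of (I)--(III) implies $N=2$ is shown in Appendix C. The forms are now derived from $N=2$.

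Write $I[u]=\left(\int_w^1b_\me u',\,-\int_0^wb_\mi u'\right)$, so that $I[u]'=-bu'$. Equation (\ref{KT}) and its derivatives read
\begin{equation}
Ku-Ru=a\cdot I[u],\qquad(Ku)'=a'\cdot I[u],\qquad(Ku)''=a''\cdot I[u]-\sigma u', \label{star}
\end{equation}
from which
\begin{equation}
(Ku)''-s_1(Ku)'-s_0(Ku-Ru)+\sigma u'=0. \label{ode}
\end{equation}
The first two relations in Eq.~(\ref{structure}) give
\begin{equation}
b_\me=\frac{\sigma a_\mi-Ra_\mi'}{W_a},\qquad b_\mi=\frac{Ra_\me'-\sigma a_\me}{W_a}. \label{bfroma}
\end{equation}
Near $0$, therefore, $b_\mi$ is $w^{\beta_\mi}$ times a non-vanishing analytic function, where $d_\mi=\beta_\mi-\nu_\mi$ is a non-negative integer. Here $\beta_\mi>0$ because $b_\mi\to0$, and $d_\mi=0$ implies $\alpha_\mi>0$. The numbers $\beta_\me$ and $d_\me$ are defined in the same way at $1$.

Let $W_b=b_\me b_\mi'-b_\me'b_\mi$. Since $a\cdot b'=-\sigma$ and $a'\cdot b'=\sigma'-s_1\sigma-s_0R$, the product rule for determinants gives
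\begin{equation}
W_aW_b=R(s_0R+s_1\sigma-\sigma')-\sigma^2. \label{WaWb}
\end{equation}
Thus $W_b=w^{\beta_\mi-1}(1-w)^{\beta_\me-1}\Pi_b(w)$ with $\Pi_b$ rational. Integrating $(b_\mi/b_\me)'=W_b/b_\me^2$ from $0$ shows that $\Pi_b$ is finite and non-zero there, and likewise at $1$. It has no other poles because $b$ is analytic, so it is a polynomial. The right-hand side of Eq.~(\ref{WaWb}) is $O(w^{-2})$ at infinity, which means that
\begin{equation}
d_\me+d_\mi+\deg\Pi_a+\deg\Pi_b\le2. \label{count}
\end{equation}
Either one of the two polynomials is constant or both are linear. These are the three cases of the theorem.

\head{Constant $\Pi_a$.} The Wronskian of $a$ has no zeros, so $s_1$ and $s_0$ have poles only at $0$ and $1$. Then $\xi s_1$ has degree at most one and $\xi s_0$ is a constant $\kappa$. Multiplying Eq.~(\ref{ode}) by $\xi$ gives $LK=F$, which is form (I).

\head{Constant $\Pi_b$.} Now $b''=\tilde s_1b'+\tilde s_0b$, where $\tilde s_1=W_b'/W_b$ and $\tilde s_0$ is analytic away from $0$ and $1$. The scalar product with $a$ gives $R\tilde s_0=\tilde s_1\sigma-\sigma'-a'\cdot b'$, which is rational and $O(w^{-2})$. Substituting $b_\mi$ near $0$ and $b_\me$ near $1$ shows that the poles of $\tilde s_0$ are at most simple. Hence $\xi\tilde s_0$ is a constant $\kappa$ and
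\begin{equation}
(\xi b')'-\left[c_\mi(1-w)-c_\me w\right]b'=\kappa b, \label{beq}
\end{equation}
with $c_\me=\beta_\me$ and $c_\mi=\beta_\mi$. It follows that $b'Lu=(\xi b'u'-\kappa bu)'$. An integration by parts in Eq.~(\ref{star}) gives $Ku=a_\mi\int_0^wb_\mi'u-a_\me\int_w^1b_\me'u$. Apply this to $Lu$. The terms at $0$ and $1$ vanish because $\beta_\me,\beta_\mi>0$, leaving $KLu=-\xi\sigma u'-\kappa Ru=Fu$. This is form (III).

\head{Linear $\Pi_a$ and $\Pi_b$.} By Eq.~(\ref{count}), $d_\me=d_\mi=0$ and so $\alpha_\me,\alpha_\mi>0$. The exponents at infinity are located first. Let $\bar s_1$ and $\bar s_0$ be the limits of $ws_1$ and $w^2s_0$, and put $\alpha=\alpha_\me+\alpha_\mi$. The leading coefficient of Eq.~(\ref{ode}) on monomials, together with Lemma 1, gives
\begin{equation}
m_0(\theta)=\frac{\alpha\theta-\bar s_0R}{\Delta(\theta)},\qquad\Delta(\theta)=\theta(\theta-1)-\bar s_1\theta-\bar s_0. \label{m0}
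\end{equation}
Equality holds in Eq.~(\ref{count}), so the coefficient $C=\bar s_0R^2-(1+\bar s_1)\alpha R-\alpha^2$ of $w^{-2}$ in Eq.~(\ref{WaWb}) is non-zero. If $\bar s_0$ were zero, then $m_0(0)=R$ would give $C=0$. Hence $\Delta(\bar s_0R/\alpha)=\bar s_0C/\alpha^2\ne0$ and nothing cancels in Eq.~(\ref{m0}). Both roots of $\Delta$ are poles of $m_0$ and therefore have negative real parts.

Let $w_0$ be the root of $\Pi_a$. The zero of $W_a$ there is simple, so $a(w_0)\neq0$ and $\xi a'=\eta a$ at $w_0$ for some constant $\eta$. It is real because it is fixed by the residues of $s_0$ and $s_1$. Let $\mathcal A$ be the matrix with rows
\begin{equation}
a\qquad\text{and}\qquad\tilde a=\frac{\xi a'-\eta a}{w-w_0}.
\end{equation}
It is analytic away from $0$ and $1$, with determinant proportional to $w^{-\beta_\mi}(1-w)^{-\beta_\me}$. The rational matrix $M=\mathcal A'\mathcal A^{-1}$ thus has no other poles. By Eq.~(\ref{structure}), $\xi M$ is regular at $0$ and $1$ and is $O(w)$ at infinity. Hence
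\begin{equation}
M=\frac{M_0}{w}+\frac{M_1}{1-w},\qquad\mathrm{tr}\,M_0=-\beta_\mi,\quad\mathrm{tr}\,M_1=\beta_\me.
\end{equation}
The excitatory column of $\mathcal A$ is analytic and non-zero at $0$, so $M_0$ is singular and has rank one. The same holds for $M_1$. At infinity, $(a,\tilde a)$ and $(a,wa')$ differ by an invertible analytic matrix, so the eigenvalues of $M_0-M_1$ are the roots of $\Delta$. Therefore $\Lambda=M_1-M_0$ has a positive determinant, and the images of $M_1$ and $M_0$ are distinct lines. In a basis along these lines the system takes Okubo's normal form \cite{Okubo1987},
\begin{equation}
M=\mathrm{diag}\left(\frac1{1-w},-\frac1w\right)\Lambda,\qquad\Lambda_{\me\me}=\beta_\me,\quad\Lambda_{\mi\mi}=\beta_\mi. \label{okubo}
\end{equation}

It remains to bring in $K$. In the original basis, $\mathbf k=\mathcal Ab$ has entries $R$ and $(\xi\sigma-\eta R)/(w-w_0)$. The second has a linear numerator and no pole, so $\mathbf k$ is constant. For a polynomial $u$, Eq.~(\ref{star}) shows that $Y=\mathcal AI[u]+\mathbf ku$ is a polynomial vector with first entry $Ku$. It satisfies $Y'=M(Y-\mathbf ku)$. In the new basis these facts read
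\begin{equation}
(\Lambda-X)Y=\Lambda\mathbf k\,u,\qquad Ku=\mathbf l\cdot Y,
\end{equation}
with $\mathbf l$ constant. Finally $\mathbf l\cdot M\mathbf k=a'\cdot b=\sigma$, so $l_\me(\Lambda\mathbf k)_\me=\alpha_\me$ and $l_\mi(\Lambda\mathbf k)_\mi=\alpha_\mi$. Rescaling the basis vectors to make $\Lambda\mathbf k=(1,1)^{\mathsf T}$ gives form (II). Together with Appendix C, this proves Theorem 2.

\section{Discussion}

The extent to which the three-equation description of reference \cite{Richardson2024} tolerates synchronous input was determined. Independent conductances delivered together require infinitely many equations, whatever their distributions. Paired exponential pulses have the same total conductance as their independent counterparts and differ only at second order, yet they require three. The number of equations therefore reflects the algebraic form of the pulse distribution rather than the amount of synchrony.

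The classification leaves little freedom in the isolated pulses. In any model covered by Theorem 2 that has three equations, $\mu\{z=0,\,A\le t\}$ is the limit of $a_\mi(\epsilon)b_\mi(t\epsilon)$ as $\epsilon\to0$, which is proportional to $t^{\beta_\mi}$. Isolated pulses must therefore be exponential, even in the presence of synchronous ones. What synchrony adds is two further parameters, which can enter in three ways.

Equations (\ref{paired}) give access to spiking under synchronous input. If $f(\vth)<0$, as for a fluctuation-driven leaky neuron, then $r=\rho_\me(\vth)Y(\vth)$. The factor $Y(\vth)$ is the population average of a fixed smooth function, so it is continuous in time when the rates are stepped. A step in $R_\mi$ therefore has no immediate effect on $r$. In contrast, raising $R_\ms$ by $\delta$ while lowering $R_\me$ and $R_\mi$ by the same amount multiplies $r$ at once by $1-\delta\phi(\vth)/\rho_\me(\vth)$. The timing of inhibition can thus act instantaneously where its rate cannot.

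Some limits of these results should be noted. They concern exact reductions on the whole voltage range, and do not exclude accurate approximations or a reduction that holds only below one particular threshold. The inequalities given for positivity are sufficient but are not claimed to be necessary. Models with four or more equations have not been classified, although the identity in Appendix A applies to all of them.

\section*{APPENDIX A: KERNELS OF FINITE RANK}

\head{Local factorisation.} Choose $x$ with $n_\me(x)+n_\mi(x)=N$, and a non-vanishing minor of maximal size in each block. Take an interval around $x$ that avoids the voltages used in these minors. At any cut in the interval both ranks are at least as large as at $x$, and hence equal to those at $x$. Bordering the minors then shows that, for $w$ in the interval,
\begin{equation}
T(v,w)=\sum_{j\le n_\me}a_j(w)b_j(v)\ \text{ for }v>w,\qquad T(v,w)=-\sum_{n_\me<j\le N}a_j(w)b_j(v)\ \text{ for }v<w.
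\end{equation}
All factors are bounded, and each group of $b_j$ is linearly independent on its side of the interval. Let $I_j[u]$ be $\int_w^1b_ju'$ in the first group and $-\int_0^wb_ju'$ in the second. These are Lipschitz in $w$. At each $w$ the functionals
\begin{equation}
I_1[u],\ \dots,\ I_N[u],\ u(w),\ u'(w),\ u''(w),\ \dots \label{functionals}
\end{equation}
are linearly independent on smooth functions and therefore, by approximation, on polynomials.

\head{Smoothness.} It is claimed that, for every $k$ and every polynomial $u$,
\begin{equation}
(Ku)^{(k)}=a^{(k)}\cdot I[u]+E_ku, \label{boot}
\end{equation}
where $E_k$ is a differential operator of order at most $k$, and both $a^{(k)}$ and the coefficients of $E_k$ are locally Lipschitz. For $k=0$ the identity is Eq.~(\ref{KT}). Suppose that it holds almost everywhere for some $k$. By the independence of the functionals (\ref{functionals}), finitely many choices of $u$ turn it locally into a linear system for $a^{(k)}$ and the coefficients of $E_k$. The matrix is invertible and Lipschitz, and the data are polynomials. The unknowns thus agree almost everywhere with Lipschitz functions. Differentiating gives the identity for $k+1$ almost everywhere, which completes the induction. In particular, $a$ is smooth.

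\head{An operator identity.} Let $Q_{kn}(w)$ be the value at $w$ of $(Ku)^{(k)}$ for the function $u(v)=(v-w)^n$. It is a polynomial in $w$. The $N+1$ vectors $a,a',\dots,a^{(N)}$ lie in $\mathbb R^N$. By Eq.~(\ref{boot}), the rows $k=0,\dots,N$ of the array $(Q_{kn})_{n>N}$ are therefore dependent throughout the interval. Its maximal minors vanish identically, so there are polynomials $e_k$, not all zero, with $\sum_ke_kQ_{kn}=0$ for every $n>N$. Put $D=\sum_{k\le N}e_k\p^k$. A Taylor expansion of $u$ about $w$ gives
\begin{equation}
DK=E \label{DKE}
\end{equation}
on polynomials, where $E$ is a differential operator with polynomial coefficients.

\head{Proof of Lemma 1.} Write $Dw^n=\sum_{l\ge0}D_l(n)w^{n+d-l}$, where the $D_l$ are polynomials of degree at most $N$ and the integer $d$ is chosen so that $D_0\ne0$. Apply Eq.~(\ref{DKE}) to $w^n$, use Eq.~(\ref{mono}) and compare coefficients of $w^{n+d-j}$. By induction on $j$,
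\begin{equation}
m_j(\theta)\,\prod_{l=1}^j(\theta+l)\,\prod_{l=0}^jD_0(\theta+l)
\end{equation}
agrees with a polynomial at all large integers $\theta=n-j$. A bounded analytic function on a right half-plane that vanishes at all large integers is zero. Hence $m_j$ is the corresponding rational function. A zero of the first product is simple, and a zero of the second has multiplicity at most $\deg D_0\le N$. This proves the lemma.

\section*{APPENDIX B: KERNELS OF RANK TWO}

Lemma 2 is proved here with the help of two classical results. By Mergelyan's theorem \cite{Rudin1987}, a function that is continuous on a compact plane set with connected complement, and analytic in its interior, is a uniform limit of polynomials. By Bernstein's theorem \cite{Widder1941}, a function that is non-negative on $(-\infty,x)$ together with all its derivatives is a mixture of the exponentials $e^{tw}$, $t\ge0$, with non-negative weights.

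\head{Factorisation.} For each $x$, pulses with $z>x$ have a positive rate. Thus $T(v,w)>0$ when $w<x<v$ are close together, and $n_\me(x)\ge1$. Similarly $n_\mi(x)\ge1$. If $N=2$ then both ranks equal one everywhere, and for $w_1<w_2<v_1<v_2$,
\begin{equation}
T(v_2,w_1)T(v_1,w_2)=T(v_1,w_1)T(v_2,w_2). \label{cross}
\end{equation}
Suppose that $T(\cdot,w_1)$ were positive only up to some $x<1$. Taking $w_2<v_1<x<v_2$ close to $x$ would contradict Eq.~(\ref{cross}). So $T>0$ for all $w<v$, and Eq.~(\ref{cross}) and its mirror image give Eq.~(\ref{factor}) with positive, monotone factors.

Since $g(w)>0$, the function $b_\mi$ tends to zero at $0$. Since $T(v,w)\ge\mu\{B>v\}>0$ for small $v$ and all $w<v$, the limit of $a_\me$ at $0$ is positive. That of $b_\me$ is then finite, because $T\le R$.

\head{Rational coefficients.} By Appendix A, $a$ is smooth. Let $u$ be smooth, zero below $x$ and with $u'>0$ above $x$. On $(0,x)$, $Ku$ is a positive multiple of $a_\me$ and $(Ku)'=\Ex{Au'(g)}>0$. Thus $a_\me'>0$, similarly $a_\mi'<0$, and $W_a>0$. This defines $s_1=W_a'/W_a$ and $s_0$.

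The jump of $T$ at $v=w$ is $R-\mu\{z=w\}$, so $a\cdot b=R$ almost everywhere. The first two identities in Eq.~(\ref{star}) follow. They can be solved for $I[u]$, which shows that $b$ is smooth. With $\sigma=a'\cdot b$, Eqs.~(\ref{star})--(\ref{bfroma}) now hold.

For $n\ge2$, Eq.~(\ref{ode}) gives $Q_{2n}=s_1Q_{1n}+s_0Q_{0n}$. The rows $Q_{0n}$ and $Q_{1n}$ are independent, by the independence of the functionals (\ref{functionals}) and because $W_a\neq0$. Cramer's rule makes $s_0$ and $s_1$ rational. The choice $u(v)=v$ and the case $n=2$ give
\begin{equation}
\sigma=s_1\Ex{A}+s_0\Ex{g-w},\qquad s_0\Ex{(g-w)^2}=2\Ex{A^2}-2s_1\Ex{A(g-w)}, \label{low}
\end{equation}
so $\sigma$ is rational too. The functions $a$ and $b$, and the identities between them, therefore continue along any path that avoids $0$, $1$ and the poles of $s_0$ and $s_1$. One such identity, which follows from Eq.~(\ref{star}), is
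\begin{equation}
W_a\int_0^wb_\mi u'=a_\me(Ku)'-a_\me'(Ku-Ru). \label{wronsk}
\end{equation}

\head{Away from the reversal potentials.} Take $w_0\notin[0,1]$. Join $1/2$ to a small closed disc about $w_0$ by a simple arc that avoids the poles and does not meet $[0,1]$ again. The union of $[0,1]$, the arc and the disc has a connected complement. By Mergelyan's theorem, polynomials $u'$ can approximate on this set a non-negative bump supported in $(1/2,1)$. Along the rim of the disc, the polynomials $Ku-Ru=a\cdot I[u]$ then converge uniformly to a positive multiple of $a_\me$. By the maximum principle they converge inside, so $a_\me$ is analytic at $w_0$. The same holds for $a_\mi$.

By Eq.~(\ref{bfroma}), $b$ is meromorphic at $w_0$. Since $a\cdot I[u]$ is single-valued and $a_\me$, $a_\mi$ are independent, the residue of $bu'$ vanishes for every polynomial $u$. So $b$ is analytic there. Other paths only change $a$ and $b$ by constant matrices. The same approximation argument, with the disc centred at $0$, shows that $a_\me$ is analytic at $0$.

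\head{At the reversal potentials.} Suppose that $s_1$ has a multiple pole at $0$. Then $W_a$ grows faster than any power along one ray into $0$ and decays faster than any power along another. By Eq.~(\ref{bfroma}), $b_\mi$ does the opposite. Let $\Gamma$ be the boundary of a small disc about $0$, slit along the first ray. Equation (\ref{wronsk}) provides an antiderivative of $b_\mi u'$ that vanishes at both ends of $\Gamma$. Hence $\int_\Gamma b_\mi u'=0$ for every polynomial $u$, and the Cauchy integral
\begin{equation}
\mathcal C(\zeta)=\frac1{2\pi i}\int_\Gamma\frac{b_\mi(v)}{v-\zeta}\,dv \label{cauchy}
\end{equation}
vanishes outside the disc. By the jump relation across the rim, $\mathcal C=b_\mi$ in the slit disc. But $\mathcal C=O(1/|\zeta|)$ along the second ray, which is a contradiction.

Thus $s_1$ has at most a simple pole at $0$. So do $s_0=(a_\me''-s_1a_\me')/a_\me$ and, by Eq.~(\ref{low}), $\sigma$. The same holds at $1$. Since $W_a$ is analytic elsewhere, it has the form (\ref{Wa}) up to a factor $e^{S(w)}$, with $S$ a polynomial.

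\head{At infinity.} After denominators are cleared, Eq.~(\ref{ode}) extends by approximation to all smooth $u$ on the real line. If $u$ vanishes below $3/4$, then $Ku$ solves the homogeneous equation on $(-\infty,3/4)$ and is a multiple of $a_\me$ on $(0,3/4)$. All finite singular points are now known to be regular, and a solution that vanishes to infinite order at such a point is zero. Hence $Ku$ is the same multiple of $a_\me$ on all of $(-\infty,3/4)$. Taking $u$ to be a $k$-fold integral of a non-negative bump in $(3/4,1)$, for $k=1,2,\dots$, shows that $a_\me$ and all its derivatives are non-negative there. By Bernstein's theorem, $a_\me$ and $a_\me'$ are bounded on $\mathrm{Re}\,w\le1/2$.

Suppose that $S$ is not constant. Then $W_a$ grows faster than any power along some non-real ray from $1/2$. By reflection, the ray may be taken in $\mathrm{Re}\,w\le1/2$, and then $b_\mi$ decays faster than any power along it. Let $\Gamma$ now be $[0,1/2]$ followed by this ray. Apply Eq.~(\ref{wronsk}) to $u(v)=\log(v-\zeta)$, with $\zeta$ on the other side of the real axis. The right-hand side grows at most logarithmically along the ray, so the integral (\ref{cauchy}) vanishes for all such $\zeta$. The complement of $\Gamma$ is connected, so $\mathcal C$ vanishes identically, and so does its jump $b_\mi$. This is a contradiction.

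Therefore Eq.~(\ref{Wa}) holds and $s_1=O(w^{-1})$. The polynomial $\Ex{(g-w)^2}$ has degree exactly two, so Eq.~(\ref{low}) gives $s_0=O(w^{-2})$ and $\sigma=O(w^{-1})$. Finally, $\sigma=a'\cdot b$ has no poles other than simple ones at $0$ and $1$, and so has the form in Eq.~(\ref{structure}). This proves Lemma 2.

\section*{APPENDIX C: THE THREE FORMS HAVE RANK TWO}

Let $\mu$ satisfy the assumption of Theorem 2, so that both ranks are at least one at every cut $x$.

\head{Form (I).} The relation $LK=F$ extends to smooth functions on the line. Take $u$ vanishing near $x$, with $u'$ compactly supported in $(x,1)$. Then $Ku$ solves $Ly=0$ below $x$, and by Eq.~(\ref{KT}) these solutions span a space of dimension $n_\me(x)$ on $(0,x)$. Suppose that $n_\me(x)=2$. Every solution is then smooth at the regular singular point $0$, and hence analytic there.

Because $n_\mi(x)\ge1$, there is also a $u$ vanishing near $x$, with $u'$ compactly supported in $(0,x)$, for which $Ku$ is a non-zero solution on $(x,\infty)$. It is smooth, and hence analytic, at $1$. It therefore extends to an entire function, which is a polynomial because infinity is a regular singular point. But $Ku(w)\to0$ as $w\to+\infty$, since $A>0$. This contradiction gives $n_\me(x)=1$, and similarly $n_\mi(x)=1$.

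\head{Form (II).} For a polynomial $u$, let $Y=(\Lambda-X)^{-1}(u,u)^{\mathsf T}$. The inverse exists because the eigenvalues of $\Lambda$ have positive real parts. Take $M$ as in Eq.~(\ref{okubo}). Any row vector with $\chi'=-\chi M$ satisfies
\begin{equation}
(\chi Y)'=\varrho u,\qquad\varrho=\frac{\chi_\mi}{w}-\frac{\chi_\me}{1-w}.
\end{equation}
The larger exponent at $0$ provides a solution $\chi^-=w^{\Lambda_{\mi\mi}}\left[(\Lambda_{\mi\me},\Lambda_{\mi\mi})+O(w)\right]$, and there is a similar solution $\chi^+$ at $1$. Hence
\begin{equation}
\chi^-Y=\int_0^w\varrho^-u,\qquad\chi^+Y=-\int_w^1\varrho^+u.
\end{equation}
If $\chi^-$ and $\chi^+$ were proportional, the non-zero integrable function $\varrho^-$ would be orthogonal to all polynomials on $(0,1)$. They are therefore independent, and the two equations can be solved for $Y(w)$. It follows that the distribution of $g(w)$ has a density proportional to $\varrho^-$ below $w$ and to $\varrho^+$ above $w$. Both ranks equal one.

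\head{Form (III).} Fix $w$ and let $b(v)=\mu\{g(w)\le v\}$. Apply $KL=F$ at $w$ to smooth functions $u$ that vanish near $w$ and have $u'$ compactly supported in $(0,w)$. This gives $\int Lu\,db=0$, which is the weak form of Eq.~(\ref{beq}) on $(0,w)$. The exponents of that equation at $0$ are $0$ and $c_\mi>0$, so its solutions that tend to zero there form a one-dimensional space. This space contains $b$ and does not depend on $w$. Hence $n_\mi(x)=1$, and similarly $n_\me(x)=1$.

\end{document}
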